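# Active Testing Beats A\* on Smooth Roads: Tight Test Counts for Bayesian Tree Search with K > 0

Claude

*Autonomous unpublished manuscript*

**Abstract** *Coughlan and Yuille showed that A\* can follow a road of length $N$ through a tree of noisy edge responses with $O(N)$ expected node expansions. We determine how few responses suffice when any arc of the tree may be tested. Write their order parameter as $K=2B(1-r)$, where $B$ is the Bhattacharyya distance of the edge detector, and let $H$ be the entropy of the geometric prior. Assume a fixed branching factor, bounded likelihood ratios, $r\le r_0<1$, a small fixed error probability, and $N$ at least the mean distance between turns. Then the optimal expected number of tests is $\Theta(N(H/B+r^2))$. This can be $o(N)$, and it can exceed the entropy bound by a power of $N$. It is attained by the active testing rule of Geman and Jedynak, whose linear convergence was known empirically. In a limit of long, faint, smooth roads, with equally likely turn directions and vanishing error probability, we also find the constant. The optimal number of tests per arc is asymptotic to*

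$$\Gamma(r)=\frac12\left(\frac1{\sqrt{1-r}}+\frac1{\sqrt{1+r}}\right)-1 .$$

*Active testing attains this value, while an algorithm that tests every arc of its output, as A\* does, needs at least $1+\Gamma(r)$.*

Keywords: (I) Heuristic Search, (II) Active Testing, (III) Lower Bounds, (IV) Order Parameters, (V) Bayesian Computer Vision.

## 1 Introduction

A search algorithm for vision must decide which parts of the image to look at. Geman and Jedynak [8] posed this question for road tracking. They modelled the road as a random path in a tree and proposed *active testing*: always apply the edge detector to the arc whose response is expected to be most informative. Yuille and Coughlan [11] interpreted this rule as an approximation to A\*. Coughlan and Yuille [5] then proved $O(N)$ bounds for A\* over the Bayesian ensemble of problem instances, and related them to an order parameter $K$. For active testing itself, they describe linear convergence as an empirical finding.

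A\* advances one arc at a time, so it makes at least $N$ tests however predictable the road may be. Active testing can skip ahead. We ask how much can be gained by this freedom, or by any other strategy.

Information theory suggests about $NH/B$ tests, since the road has entropy $NH$ and a test supplies $O(B)$ information. Answers of this kind hold when questions can be repeated with fresh noise [7],[10]. An image, however, returns the same value each time we look. Roughly, a faint straight stretch reveals where the road leaves it only to within $1/B$ arcs. Each of these $1/B$ possible exits then takes $1/B$ tests to dismiss. If the road turns with probability $\epsilon$ per arc, we should expect a further $\epsilon/B^2$ tests per arc. This has the order of $r^2$, where $K=2B(1-r)$.

We prove that every algorithm pays both costs and that active testing pays no more, up to constant factors (Corollary 2). The assumptions are those in the abstract. In particular, active testing makes $O(N)$ expected tests whenever $K>0$. For faint, smooth roads with equally likely turn directions, the upper and lower bounds agree asymptotically and equal $\Gamma(r)$ per arc (Theorem 8). At $r=1/2$, for example, active testing makes about $0.115N$ tests in this limit, and an equally reliable A\* makes at least $1.115N$.

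The closest earlier lower bounds come from sequential decoding. Jacobs and Berlekamp [9] and Arıkan [2] show that mean computation diverges above the cutoff rate, the analogue of $K=0$. We borrow their idea of counting false hypotheses that look as good as the true one. Their bounds concern decoders that examine paths branch by branch, and do not give the cost below the cutoff rate. Arias-Castro et al. [1] study when a planted path can be detected with all responses available. Boczkowski et al. [3] study a different persistent noise model, in which nodes point towards a target. Chen et al. [4] give a general guarantee for greedy information maximization with persistent noise. It loses a factor logarithmic in the number of hypotheses, which here is a factor of order $N$. We know of no earlier proof that active testing is linear or optimal in the road model.

Our proofs have three ingredients: (i) a potential for a pair of competing paths, which falls at a nearly exact rate when either is tested, (ii) a grouping of pairs by the node where they separate, adapted from the onion peeling of [5], and (iii) a Fourier evaluation of the resulting series.

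Section (2) sets up the model and section (3) introduces the potential. Section (4) proves the lower bounds. Section (5) analyzes active testing and derives the exact cost. Two appendices contain elementary estimates and the evaluation of the series.

## 2 Mathematical Formulation of Road Tracking

Fix a branching factor $Q\ge2$. An *arc* is a nonempty word over $\{0,\dots,Q-1\}$, its depth $|e|$ is its length, and the empty word is the root. We write $a\le b$ if $a$ is a prefix of $b$. Two arcs are *comparable* if one is a prefix of the other.

The *road* $X$ is an infinite word whose letters are independent, with probabilities $g_0\ge g_1\ge\dots\ge g_{Q-1}>0$. The letter $0$ means going straight. An arc whose last letter is nonzero is a *turn*, and $\epsilon=1-g_0$. We write $e\in X$ if $e$ is a prefix of $X$, $[e]$ for the set of roads through $e$, $g(e)$ for its prior probability, and $X_N$ for the prefix of $X$ of length $N$.

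Given $X$, the responses $y_e$ are independent, with law $P_{on}$ on the road and $P_{off}$ elsewhere. These are distinct laws on a finite alphabet. We assume that

$$\ell_e=P_{on}(y_e)/P_{off}(y_e)\in[1/\Lambda,\Lambda].$$

The symbols $\Pr$ and $E$ refer to this ensemble. The symbol $E_0$ refers to pure clutter, in which all responses are independent with law $P_{off}$. Logarithms are natural. Put

$$B=-\log E_0\sqrt\ell,\qquad D=-E_0\log\ell,\qquad \chi^2=E_0(\ell-1)^2,$$

$$H=-\sum_i g_i\log g_i,\qquad H_{1/2}=2\log\sum_i\sqrt{g_i},\qquad s=\sum_{i\ge1}\sqrt{g_i},\qquad r=\frac{H_{1/2}}{2B}.$$

The order parameter $\Psi_1+\Psi_2-\log Q$ of [5, section 5.1] equals $K=2B-H_{1/2}=2B(1-r)$. The hypothesis $\Psi_1>\log Q$ of [5, Theorem 5] implies $K>0$.

Constants $c,C>0$, and those implicit in $\asymp$, depend only on $Q$ and an upper bound for $\Lambda$. Constants $C_*$ may also depend on the parameters $r_0,\delta,\gamma$ below. Appendix 1 shows that

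$$B\asymp D\asymp\chi^2\le C,\qquad H\asymp\epsilon\,(1+\log(1/\epsilon)),\qquad s\asymp\sqrt\epsilon\asymp rB. \tag{1}$$

An *algorithm*, possibly randomized, chooses an untested arc $e_t$ at each time $t=0,1,\dots$ and observes its response. It stops after $T$ tests and outputs an arc $\hat X$ of depth $N$. It is *$\delta$-correct* if it stops with $\hat X=X_N$ with probability at least $1-\delta$, where $0<\delta<1/2$. Let $T_{off}\le T$ count its tests off the road.

We count tests, not the arithmetic used to choose them. Unlike [5], we let the road continue past depth $N$ and allow tests there, so that its last arcs can be identified reliably.

Let $\mathcal F_t$ be the information available at time $t$. All processes are frozen after time $T$. For a set $A$ of roads define

$$W_t(A)=\int_A\ \prod_{e\in\mathbf x,\ e\text{ tested before time }t}\ell_e\ \,dg(\mathbf x).$$

Write $W_t(e)=W_t([e])$, and let $Z_t$ be the weight of all roads. The usual likelihood ratio identity gives, for $\mathcal F_t$-measurable $\zeta\ge0$,

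$$E[\zeta\,1\{X\in A\}]=E_0[\zeta\,W_t(A)]. \tag{2}$$

Thus the posterior probability of $e\in X$ is $\pi_t(e)=W_t(e)/Z_t$. Testing $e$ changes the weights by

$$W_{t+1}(A)=W_t(A)+(\ell_e-1)\,W_t(A\cap[e]). \tag{3}$$

Let $I(p)$ be the mutual information between the road and the response of an untested arc with posterior $p$. It is strictly concave in $p$, and Appendix 1 shows that

$$\frac{\chi^2}{2\Lambda}\,p(1-p)\le I(p)\le\frac{\Lambda\chi^2}{2}\,p(1-p). \tag{4}$$

**Active testing** [8] chooses an untested arc maximizing $I(\pi_t(e))$. A maximizer exists because $\pi_t(e)\le\Lambda^{2t}g_0^{|e|}$. We stop it as soon as an arc of depth $N$ has posterior at least $1-\delta$, and output that arc. If it stops almost surely, it is $\delta$-correct.

## 3 The Pair Potential

To measure the work needed to separate two hypotheses with weights $x$ and $y$, define

$$\Phi(x,y)=\min(x,y)\,\bigl(2+|\log(x/y)|\bigr),$$

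with $\Phi=0$ if $xy=0$.

**Theorem 1.** *The function $\Phi$ is concave, homogeneous of degree one, and nondecreasing in each variable. If $\lambda\in[1/\Lambda,\Lambda]$ is a random variable with mean one, and $D_\lambda=-E\log\lambda$, then*

$$\Lambda^{-1}D_\lambda\min(x,y)\le\Phi(x,y)-E\,\Phi(\lambda x,y)\le\Lambda D_\lambda\min(x,y). \tag{5}$$

*Moreover, for every $M\ge0$,*

$$\Phi\le2\sqrt{xy},\qquad \Phi\le3(xy)^{1/4}\min(x,y)^{1/2},\qquad \Phi\le(2+M)\bigl(\min(x,y)+e^{-M/2}\sqrt{xy}\bigr). \tag{6}$$

Proof. Homogeneity is clear. For $x,y>0$, the function $h(t)=\Phi(tx,y)$ is increasing and twice continuously differentiable, with

$$h''(t)=-\min(tx,y)/t^2 .$$

Concavity in one variable and homogeneity give joint concavity. On $[1/\Lambda,\Lambda]$, the function $h(t)-\Lambda^{-1}\min(x,y)\log t$ is concave and $h(t)-\Lambda\min(x,y)\log t$ is convex. Jensen's inequality gives (5).

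For (6), put $u=|\log(x/y)|$, so that $\min(x,y)=\sqrt{xy}\,e^{-u/2}$. The function $(2+u)e^{-u/2}$ decreases from $2$, and $(2+u)e^{-u/4}\le3$. These facts give the first two bounds. For the third, consider $u\le M$ and $u>M$ separately. ∎

We will apply (5) with $\lambda=1+q(\ell-1)$ and $0\le q\le1$. Taylor's theorem and convexity in $q$ give

$$q^2\chi^2/(2\Lambda^2)\le D_\lambda\le D. \tag{7}$$

The next result lets us handle tests made in an arbitrary order.

**Theorem 2.** *Let $A,A'$ be sets of roads and $J,J'$ disjoint finite sets of arcs. Suppose each arc of $J$ lies on every road of $A$ and on no road of $A'$, and conversely for $J'$. Put*

$$x_t=W_t(A)\prod_{e\in J\text{ untested at time }t}\ell_e,\qquad x'_t=W_t(A')\prod_{e\in J'\text{ untested at time }t}\ell_e .$$

*For every concave $F\ge0$, the process $E_0[F(x_t,x'_t)\mid\mathcal F_t]$ is a supermartingale under pure clutter.*

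Proof. Testing an arc of $J\cup J'$ moves one factor from a product into the corresponding weight, so $(x_t,x_t')$ does not change. For any other test, condition on $\mathcal F_t$ and on all responses in $J\cup J'$. By (3), $(x_{t+1},x'_{t+1})$ has conditional mean $(x_t,x_t')$. Apply Jensen's inequality. ∎

The *fork* of two incomparable arcs $a,b$ is their longest common prefix $u$. Their *bridge* consists of the set $J$ of arcs strictly between $u$ and $a$ and the set $J'$ of arcs strictly between $u$ and $b$. With $A=[a]$ and $A'=[b]$, define

$$G(a,b)=E_0\,\Phi(x_0,x'_0).$$

A *root pair* is an unordered pair of arcs with different first letters. Every incomparable pair is uniquely $\{ua,ub\}$ with $\{a,b\}$ a root pair, and $G(ua,ub)=g(u)G(a,b)$. Since $\sum_{|u|=k}g(u)=1$, every depth of the fork contributes equally to sums over pairs. Both of our bounds involve the series

$$S=\sum_{\text{root pairs }\{a,b\}\text{ of turns}}G(a,b).$$

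To estimate it, put

$$\omega(a)=\sqrt{g(a)}\,e^{-B(|a|-1)},\qquad \kappa=e^{-B}\sum_i\sqrt{g_i}=e^{-B(1-r)}.$$

For a root pair, $E_0\sqrt{x_0x_0'}=\omega(a)\omega(b)$. Summing letter by letter gives

$$\sum_{|a|=n,\ \text{first letter }i}\omega(a)=\sqrt{g_i}\,\kappa^{n-1},\qquad \sum_{|a|=n,\ a\text{ a turn}}\omega(a)=s\,\kappa^{n-1}. \tag{8}$$

**Corollary 1.** *If $r\le r_0<1$, then $1/(1-\kappa)\le C_*/B$ and $S/D\le C_*r^2$.*

Proof. The first bound follows from $B\le C$. By (8) and (1), the sum of $\omega$ over all turns is $s/(1-\kappa)\le C_*r$. Its sum over turns with nonzero first letter is at most $s(1+C_*r)\le C_*rB$. Every root pair has a member with nonzero first letter, and $G(a,b)\le2\omega(a)\omega(b)$. ∎

## 4 Tree Search: Lower Bounds for Every Algorithm

We add up the potentials of many pairs of turns. A correct algorithm must remove most of this total, and one test can remove only a little of it.

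### 4.1 Bounding the Number of Off-Road Tests

Let $\mathcal P$ be a set of root pairs of turns, all of depth at most $R\le N$. Define

$$\mathcal P_N=\{\{ua,ub\}:\{a,b\}\in\mathcal P,\ |u|\le N-R\},\qquad Y=\sum_{\{a,b\}\in\mathcal P_N}\bigl(1\{a\in X\}+1\{b\in X\}\bigr).$$

**Theorem 3.** *Every $\delta$-correct algorithm satisfies*

$$\Lambda D\cdot E\,T_{off}\ \ge\ (N-R+1)\,g_0^R\sum_{\{a,b\}\in\mathcal P}G(a,b)\ -\ 3\,\delta^{1/4}(EY^2)^{1/2}. \tag{9}$$

Proof. Write $a^+=a0^R$ for the arc reached from $a$ by $R$ straight steps. For each $\{a,b\}\in\mathcal P_N$, form $(x_t,x_t')$ from $A=[a^+]$, $A'=[b^+]$ and the bridge of $a,b$. Let

$$U_t=\sum_{\mathcal P_N}E_0[\Phi(x_t,x'_t)\mid\mathcal F_t].$$

Then $U_0$ is the first term on the right of (9).

*One test.* Say that $e$ *acts on* $a$ if $e\ge a$ and $e$ is comparable with $a^+$. Suppose the tested arc $e$ acts on neither member of a pair. Either $(x_t,x'_t)$ is unchanged, or $e$ is a common ancestor and both coordinates are multiplied by $\ell_e$. In both cases the pair's term is unchanged in expectation.

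If $e$ acts on $a$, then $x_t'$ is unchanged and $x_t$ is multiplied by $1+q(\ell_e-1)$ for an $\mathcal F_t$-measurable $q\in[0,1]$. By (5) and (7), the expected decrease of the term is at most $\Lambda D\,E_0[x_t'\mid\mathcal F_t]=\Lambda D\,W_t(b^+)$.

For fixed $e$, the sets $[b^+]$ arising in this way avoid $[e]$. They are also pairwise disjoint. Indeed, let a road $\mathbf x$ lie in one of them. The fork $u$ of $a,b$ must be the longest common prefix of $e$ and $\mathbf x$. Then $b$ is the last turn on $\mathbf x$ of depth at most $|u|+R$, and $a$ is the last turn among the prefixes of $e$ of depth at most $|u|+R$. So $e$ and $\mathbf x$ determine $(a,b)$.

Using (2), we conclude that

$$E_0U_t-E_0U_{t+1}\le\Lambda D\,E_0\bigl[1\{t<T\}(Z_t-W_t(e_t))\bigr]=\Lambda D\,\Pr(t<T,\ e_t\notin X).$$

Hence $U_0-E_0U_n\le\Lambda D\cdot ET_{off}$ for every $n$.

*The remaining potential.* Let $\mathcal E_n$ be the event that the algorithm has not output $X_N$ by time $n$. Let $O_a\in\mathcal F_n$ be the event that it has not output an arc $\hat X\ge a$ by time $n$. For every pair, at least one of $O_a,O_b$ occurs. By (2),

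$$E_0\min(x_n,x'_n)\le E_0[W_n(a);O_a]+E_0[W_n(b);O_b]\le\Pr(a\in X,\mathcal E_n)+\Pr(b\in X,\mathcal E_n).$$

The sum of these bounds is $E[Y;\mathcal E_n]\le(\Pr(\mathcal E_n)\,EY^2)^{1/2}$. Also $E_0\sqrt{x_nx_n'}\le(g(a)+g(b))/2$, and these bounds sum to at most $(EY^2)^{1/2}$. The second inequality of (6) and Cauchy–Schwarz now give

$$E_0U_n\le3\Pr(\mathcal E_n)^{1/4}(EY^2)^{1/2}.$$

Let $n\to\infty$. ∎

### 4.2 The Entropy Cost and the Cost of a Turn

**Theorem 4.** *There are $c,\delta_0>0$, depending only on $Q$ and $\Lambda$, such that the following holds. If $r\le1$, $\delta\le\delta_0$ and $N\ge1/\epsilon$, then every $\delta$-correct algorithm has*

$$ET\ge cN\,(H/B+r^2).$$

Proof. Assume $ET<\infty$. By the chain rule for mutual information [6] and (4), the information between $X_N$ and $\hat X$ is at most $CB\cdot ET$.

Let $h_2$ denote binary entropy. Conditioning on whether the output is wrong, and using Gibbs' inequality, bounds the conditional entropy of $X_N$ given $\hat X$ by

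$$h_2(\delta)+E[\log(1/g(X_N));\ \hat X\ne X_N].$$

Appendix 1 gives $\sum_ig_i\log^2g_i\le CH^2/\epsilon$. Since $N\epsilon\ge1$, the second moment of $\log(1/g(X_N))$ is at most $C(NH)^2$. The conditional entropy is therefore at most $h_2(\delta)+C\sqrt\delta\,NH$. This is at most $NH/2$ for small $\delta_0$, because $NH\ge c$. Thus $ET\ge cNH/B$.

For the second term, put $R=\lceil1/B\rceil+1$. From $r\le1$ and (1) we have $\epsilon R\le CB$. If $\epsilon R>1/4$, then $B\ge c$, so $r^2\le CH/B$ and we are done. Otherwise $R\le N/4$ and $g_0^{2R}\ge1/2$. We apply Theorem 3 to

$$\mathcal P=\{\{1,0^d1\}:1\le d<R\}.$$

Let $L_d$ be a product of $d$ independent likelihood ratios. Cauchy–Schwarz gives

$$e^{-2Bd}\le E_0\min(1,L_d)\,E_0\max(1,L_d)\le2E_0\min(1,L_d).$$

Since $\Phi(x,y)\ge2\min(x,y)$, we obtain $G(1,0^d1)\ge g_0^Rg_1e^{-2Bd}\ge c\epsilon$. The first term in (9) is thus at least $cNR\epsilon$.

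On the other hand, $Y$ is at most $2R$ times the number of nonzero letters of $X_N$, so $(EY^2)^{1/2}\le3NR\epsilon$. For small $\delta_0$ it follows that $ET\ge cNR\epsilon/D\ge cNr^2$. ∎

## 5 Tree Search: Active Testing

Until Theorem 8 we assume $r\le r_0<1$ and fix $0<\gamma\le\delta/(16\Lambda^4)$. We will show that, apart from $O(NH/B)$ tests and a boundary term, active testing uses its tests to reduce the pair potentials. We do not assume in advance that it stops.

### 5.1 Three Kinds of Test

Let $e$ be the arc chosen at a time $t<T$. We omit the time index where possible. Put $m=\min(\pi(e),1-\pi(e))$. The test is *balanced* if $m\ge\gamma$.

Let $p^*$ maximize $I$. Comparing $I(p^*)$ with $I(1/2)$ in (4) gives $p^*(1-p^*)\ge1/(4\Lambda^2)$. Posteriors decrease strictly along every path, so the algorithm has the following property.

> **(∗)** If $w$ is untested and $\pi(w)\le p^*$, then no strict descendant of $w$ is chosen. If $w$ is untested and $\pi(w)\ge p^*$, then no strict ancestor of $w$ is chosen.

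For an unbalanced test, let $w$ be the deepest untested arc with posterior above $1/2$, or the root if there is none. The *frontier* is the set of untested arcs $f>w$ such that all arcs strictly between $w$ and $f$ have been tested. The sets $[f]$ partition $[w]$.

**Theorem 5.** *At an unbalanced test, $|w|<N$, $1-\pi(w)\le2\Lambda^2m$, and $\pi(f)\le2\Lambda^2m$ for every frontier arc $f$. The test is of one of two kinds.*

*(i) A* frontier test: *$e$ is a frontier arc of greatest posterior.*

*(ii) A* challenge: *$w$ is an arc, and $e$ either equals $w$ or is incomparable with it. In this case $m\le1-\pi(w)$.*

Proof. For every untested $f$, the inequality $I(\pi(f))\le I(\pi(e))$ and (4) give $\min(\pi(f),1-\pi(f))\le2\Lambda^2m$. This proves the posterior bounds. Since $2\Lambda^2m\le\delta/(8\Lambda^2)$, we have $\pi(w)>p^*$, while untested arcs below $w$ have posterior less than $p^*$. If $|w|\ge N$, the algorithm would already have stopped.

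If $e>w$, then (∗) puts $e$ on the frontier. It has the greatest posterior there because $I$ increases on $[0,p^*]$. Otherwise (∗) excludes $e<w$. If $e=w$, then $m=1-\pi(w)$. If they are incomparable, then $m=\pi(e)\le1-\pi(w)$. ∎

### 5.2 Bounding the Number of Tests

**Theorem 6.** *The expected number of balanced tests and challenges is at most $C_*(NH/B+r/B^2)$.*

Proof. *Balanced tests.* Let $v$ be the prefix of $e$ of depth $\min(|e|,N)$. The algorithm has not stopped, so $\gamma\le\pi(v)\le1-\gamma$. Given the past and $v\notin X$, the response has law $P_{off}$. Given the past and $v\in X$, it has law $P_{off}+q(P_{on}-P_{off})$, where $q=\pi(e)/\pi(v)\ge\gamma$.

Inequality (4) applies to these two laws with $q^2\chi^2$ in place of $\chi^2$. So the test supplies at least $B/C_*$ information about $X_N$. The entropy of $X_N$ is $NH$. By the chain rule, the expected number of balanced tests is at most $C_*NH/B$.

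*Charging challenges to turns.* For a turn $b$, let $w_t(b)$ be its deepest untested strict ancestor, or the root if there is none. Put $V_t(b)=Z_t-W_t(w_t(b))$. A challenge *involves* $b$ if $w=w_t(b)$.

Exactly one frontier arc lies on the straight continuation of $w$. The others have total posterior at least $1-4\Lambda^2\gamma\ge1/2$. Map each of these arcs $f$ to the last turn $b$ with $w<b\le f$. This map is injective, and each such $b$ is involved. By Theorem 5, $W_t(f)\le2\Lambda^2\min(V_t(b),W_t(b))$. Hence, at every challenge,

$$Z_t\le4\Lambda^2\sum_{b\text{ involved}}\min(V_t(b),W_t(b)). \tag{10}$$

The set of roads avoiding $w_t(b)$ can only shrink with time. By (3), concavity and monotonicity, $\Phi(V_t(b),W_t(b))$ is a supermartingale under pure clutter.

Consider a challenge involving $b$, before this set is updated. If $e=w$, the test multiplies only $W_t(b)$, by $\ell_e$. Otherwise it multiplies only $V_t(b)$, by $1+q(\ell_e-1)$, where $q=m/(1-\pi(w))\ge1/(2\Lambda^2)$. By (5) and (7), the expected decrease of the potential is at least $cB\min(V_t(b),W_t(b))$.

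Let $\sigma=\sigma(b)$ be the first time that $b$ is involved. Quantities evaluated at an infinite time are taken to be zero. Equations (2) and (10) give

$$E[\text{number of challenges}]\le\frac CB\sum_{b\text{ a turn}}E_0\,\Phi(V_\sigma(b),W_\sigma(b)). \tag{11}$$

*The potential at time $\sigma$.* Optional stopping gives $E_0W_\sigma(b)\le g(b)$. We claim also that, for a fixed arc $w$ and $b=wb'$,

$$E_0\Bigl[\sqrt{V_\sigma(b)W_\sigma(b)};\ w_\sigma(b)=w\Bigr]\le2\Lambda\,g(w)\,\omega(b'). \tag{12}$$

Let $\rho$ be the first time that $\pi_t(w)>p^*$. On the event in (12), $\rho\le\sigma$ and $w$ is untested at time $\rho$. Whenever $w$ is untested at time $\rho$, property (∗) shows that none of its descendants has yet been tested. Then $W_\rho(b)=g(b')W_\rho(w)$, and also $Z_\rho\le4\Lambda^2W_\rho(w)$.

Apply Theorem 2 from time $\rho$ with $F(x,y)=\sqrt{xy}$. Take $A$ to be the roads avoiding $w$, $A'=[b]$, $J$ empty, and $J'$ the arcs strictly between $w$ and $b$. The supermartingale starts at a value of at most $2\Lambda W_\rho(w)\omega(b')$. On the event in (12), all of $J'$ has been tested by time $\sigma$. Optional stopping and $E_0W_\rho(w)\le g(w)$ prove the claim.

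*Summation.* Only arcs $w$ with $|w|<N$ occur. For $|b|\le N$, use the third inequality of (6) with $M=2\log(1/\epsilon)$. By (8) and (12), these turns contribute at most

$$(2+M)\Bigl(N\epsilon+\epsilon\,\frac{2\Lambda Ns}{1-\kappa}\Bigr)\le C_*NH$$

to the sum in (11). For $|b|>N$, the first inequality of (6) gives a contribution of at most

$$4\Lambda\sum_{k<N}\ \sum_{n>N-k}s\kappa^{n-1}\le\frac{4\Lambda s}{(1-\kappa)^2}\le\frac{C_*r}B .$$

Substitution in (11) completes the proof. ∎

The frontier tests produce the series that appeared in the lower bound.

**Theorem 7.** *If $r\le r_0<1$, active testing is $\delta$-correct and, for every $N$,*

$$ET\le\frac{\Lambda}{1-3\Lambda^2\gamma}\cdot\frac{NS}{D}+C_*\Bigl(\frac{NH}B+\frac r{B^2}\Bigr). \tag{13}$$

Proof. By Theorem 6, it remains to count frontier tests.

*Frontier tests with $|e|\le N$.* Since $e$ has the greatest weight on the frontier,

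$$\sum_{f\text{ on the frontier},\ f\ne e}\min(W(e),W(f))=W(w)-W(e)\ge(1-3\Lambda^2\gamma)Z. \tag{14}$$

For each such $f$, let $u$ be the fork of $e,f$, so that $u\ge w$ and $|u|<N$. Let $a$ be the last turn with $u<a\le e$, or $a=u0$ if there is none. Define $b$ from $f$ in the same way. The bridge of $a,b$ has been tested. Moreover $e=a_t$ and $f=b_t$, where $a_t$ denotes the first untested arc among $a,a0,a00,\dots$ at time $t$, and similarly for $b_t$. In particular, different $f$ give different pairs $\{a,b\}$.

Now fix a pair $\{a,b\}$. The sets $[a_t]$ and $[b_t]$ shrink with time, so $\Phi(W_t(a_t),W_t(b_t))$ is a supermartingale under pure clutter. By (5), testing $a_t$ or $b_t$ lowers it in expectation by at least $(D/\Lambda)\min(W_t(a_t),W_t(b_t))$.

Let $\sigma$ be the first time at which the whole bridge has been tested. The total contribution of the pair to the left side of (14), over all times, has $E_0$-expectation at most

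$$\frac\Lambda D\,E_0\Phi(W_\sigma(a),W_\sigma(b))\le\frac\Lambda D\,G(a,b),$$

by Theorem 2. Summing over forks and using (2), the expected number of these tests is at most

$$\frac{\Lambda}{1-3\Lambda^2\gamma}\cdot\frac{N(S+S')}D,\qquad S'=\sum_bG(0,b),$$

where the last sum is over turns with nonzero first letter.

The terms of $S'$ with $|b|=1$ sum to at most $2\epsilon+H$. For the others, use $\Phi(x,y)\le3x^{1/4}y^{3/4}$, which follows from (6). Cauchy–Schwarz gives $(\sum_ig_i^{3/4})\,E_0\ell^{3/4}\le\sqrt\kappa$. The first and last letters of $b$ are both nonzero, so these terms sum to at most

$$3\Bigl(\sum_{i\ge1}g_i^{3/4}\Bigr)^2\sum_{n\ge0}\kappa^{n/2}\le\frac{C\epsilon^{3/2}}{1-\kappa}\le C_*\epsilon .$$

Hence $S'\le C_*H$.

*Frontier tests with $|e|>N$.* The prefix of $e$ of depth $N$ has posterior less than $1-\delta$. So the frontier arcs $f$ whose fork with $e$ has depth less than $N$ have total posterior at least $\delta/2$. Summing over these arcs,

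$$Z\le\frac2\delta\sum_f\sqrt{W(e)W(f)} .$$

Each arc $e$ is chosen at most once, and at that time the bridge of each such pair $e,f$ has been tested. Apply Theorem 2 at that time with $F(x,y)=\sqrt{xy}$. By (2), (8) and $\sum_{i\ne j}\sqrt{g_ig_j}\le Cs$, the expected number of these tests is at most

$$\frac{Cs}\delta\sum_{k<N}\frac{\kappa^{N-k}}{(1-\kappa)^2}\le\frac{C_*r}{B^2}.$$

This proves (13). In particular $T<\infty$ almost surely, so the algorithm is $\delta$-correct. ∎

**Corollary 2.** *Let $r\le r_0<1$, $\delta\le\delta_0$ and $N\ge1/\epsilon$. The optimal expected number of tests among $\delta$-correct algorithms is*

$$\Theta\bigl(N(H/B+r^2)\bigr),$$

*with constants depending only on $Q,\Lambda,r_0,\delta$. Active testing attains this order.*

Proof. Combine Theorems 4 and 7 with Corollary 1. The last term of (13) is absorbed because $1/B^2\le Cr^2/\epsilon\le CNr^2$. ∎

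**Comment** The bounds are uniform, so the model may vary with $N$. Take $\epsilon=N^{-1/2}$. With a fixed detector, the optimal cost is $\Theta(\sqrt N\log N)$. With a fainter detector having $B\asymp N^{-1/8}$, it is $\Theta(N^{3/4})$, whereas the entropy bound has order only $N^{5/8}\log N$. In both cases A\* makes at least $N$ tests, whatever its heuristic or pruning rule.

### 5.3 The Exact Cost for Faint, Smooth Roads

When $\Lambda$ is close to one, the two sides of (5) nearly agree, and so do Theorems 3 and 7. For a given model define

$$\underline\tau_\delta=\liminf_{N\to\infty}\frac1N\inf_{\delta\text{-correct algorithms}}ET_{off},\qquad \overline\tau_\delta=\limsup_{N\to\infty}\frac1N\,ET\ \ \text{for active testing}.$$

The optimal number of tests per arc lies between these two quantities.

**Theorem 8.** *Consider a sequence of models with $Q$ fixed, $g_1=\dots=g_{Q-1}$, and*

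$$\Lambda\to1,\qquad B\log(1/\epsilon)\to0,\qquad r\to r_\infty<\infty .$$

*If $r_\infty<1$, then, with $\limsup$ and $\liminf$ taken along the sequence,*

$$\limsup\frac{\overline\tau_\delta}{\Gamma(r)}\le1\quad\text{for every fixed }\delta,\qquad\qquad \lim_{\delta\to0}\,\liminf\frac{\underline\tau_\delta}{\Gamma(r)}=1,$$

*where*

$$\Gamma(r)=\frac12\Bigl(\frac1{\sqrt{1-r}}+\frac1{\sqrt{1+r}}\Bigr)-1=\sum_{j\ge1}c_jr^{2j},\qquad c_j=\binom{4j}{2j}16^{-j}.$$

*If $r_\infty\ge1$, then $\lim_{\delta\to0}\liminf\underline\tau_\delta=\infty$.*

Proof. Suppose first that $r_\infty<1$. By (1), $H/B=o(r^2)$. Lemma 2 of Appendix 2 gives $S/D=\Gamma(r)+o(r^2)$, and $\Gamma(r)\ge3r^2/8$. Divide (13) by $N$ and let $N\to\infty$. Then pass along the sequence, and finally let $\gamma\to0$. This proves the upper bound.

For the lower bound, let $r_\infty$ be arbitrary. Fix $j_0$ and $M$, and take the family $\mathcal P$ of Lemma 3, with $R=\lceil M/B\rceil$. Put $\mu=\sum_{\mathcal P}(g(a)+g(b))$.

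Grouping by the depth of the fork writes $Y$ as a sum of $N-R+1$ bounded variables of mean $\mu$. Two of them are independent when their indices differ by at least $R$. Thus $(EY^2)^{1/2}/N\to\mu$ for each model. Along the sequence, $\epsilon R\to0$, so $g_0^R\to1$. Theorem 3 and Lemma 3 give

$$\underline\tau_\delta\ge\sum_{j\le j_0}c_jr^{2j}-r^2\Bigl(o(1)+C_{j_0}e^{-M/2}+C_{j_0,M}\,\delta^{1/4}\Bigr).$$

If $r_\infty<1$, divide by $\Gamma(r)$, pass along the sequence, and then let $\delta\to0$, $M\to\infty$ and $j_0\to\infty$, in that order. The resulting limit is at least one, and it is at most one by the upper bound. If $r_\infty\ge1$, take the same limits without dividing, and use $\sum_jc_j=\infty$. ∎

**Corollary 3.** *A $\delta$-correct algorithm that tests every arc of its output path has $\liminf_N ET/N\ge1-\delta+\underline\tau_\delta$. In the limit of Theorem 8 with $r_\infty<1$, it needs at least $1+\Gamma(r_\infty)$ tests per arc.*

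Proof. With probability at least $1-\delta$ it makes at least $N$ tests on the road. These are not counted in $T_{off}$. ∎

**Comment** The condition $B\log(1/\epsilon)\to0$ is automatic when $r_\infty>0$. The first term of

$$\Gamma(r)=\tfrac38r^2+\tfrac{35}{128}r^4+\cdots$$

is the cost of locating isolated turns. The $j$th term comes from pairs of competing paths that each turn $j$ times after separating. The cost is below one test per arc for $r<0.906$, and it diverges like $\frac12(1-r)^{-1/2}$ as $r\to1$.

## 6 Conclusion

The two quantities whose difference is the order parameter of [5] also govern, through their ratio $r$, how much of the image must be examined. Under the assumptions of Corollary 2, the $O(N)$ bound can be improved to order $N(H/B+r^2)$ and no further. The optimal order is achieved by the rule of Geman and Jedynak. Although that rule resembles A\*, its cost can be smaller by an unbounded factor. For faint, smooth roads with equally likely turn directions, it also attains the optimal constant.

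The exact constant is proved with the limits taken in a specific order: first the length, then the model, then the error probability. We have not determined it for a fixed detector, or when the entropy term dominates. Nor have we bounded the time needed to maintain the posterior probabilities. These questions remain open, as does the extension to priors with memory.

## Appendix 1: Elementary Estimates

We have

$$D=E_0(\ell-1-\log\ell),\qquad 1-e^{-B}=\tfrac12E_0\frac{(\ell-1)^2}{(1+\sqrt\ell)^2},\qquad B\le\tfrac12\log\Lambda .$$

Thus $D$ is within a factor $\Lambda^2$ of $\chi^2/2$, and $1-e^{-B}$ is within a factor $\Lambda$ of $\chi^2/8$. This proves the first part of (1). It also shows that $D\sim4B$ and $\chi^2\sim8B$ as $\Lambda\to1$.

Since $g_0\ge1/Q$,

$$\epsilon\log(1/\epsilon)+\epsilon/Q\le H\le\epsilon\log(1/\epsilon)+\epsilon(1+\log Q).$$

The function $x(2+\log(1/x))^2$ increases on $(0,1]$, and $g_0\log^2g_0\le C\epsilon^2$. Hence $\sum_ig_i\log^2g_i\le C\epsilon(1+\log(1/\epsilon))^2\le CH^2/\epsilon$.

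Next, $\sqrt\epsilon\le s\le\sqrt{Q\epsilon}$ and

$$e^{rB}-1=s-\frac{\epsilon}{1+\sqrt{g_0}} .$$

This completes the proof of (1), and shows that $s\sim rB$ as $\epsilon\to0$.

Finally, $I(0)=I(1)=0$ and

$$-I''(p)=E_0\frac{(\ell-1)^2}{1+p(\ell-1)}\in[\chi^2/\Lambda,\ \Lambda\chi^2],$$

which gives (4).

## Appendix 2: Summing the Pair Potentials

We work along a sequence of models as in Theorem 8. Then $B\to0$, $\epsilon=O(B^2)$, $s\sim rB$ and $D\sim4B$. Constants in this appendix may also depend on a bound for $r$.

For $j,k\ge1$, let $S_{jk}$ be the sum of $G(a,b)$ over turns $a,b$ such that:

- $a$ has a nonzero first letter and $j$ nonzero letters in all;
- $b$ has first letter $0$ and $k$ nonzero letters.

**Lemma 1.** *For fixed $j,k$, the ratio $S_{jk}/(Dr^{j+k})$ tends to $c_j$ if $j=k$, and to $0$ otherwise.*

Proof. The function $(2+|u|)e^{-|u|/2}$ is the convolution of $e^{-|u|/2}$ with itself, so its Fourier transform is $(1/4+\xi^2)^{-2}$. With $z=1/2+i\xi$, inversion gives

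$$\Phi(x,y)=\frac1{2\pi}\int_{\mathbb R}x^zy^{\bar z}\,\frac{d\xi}{|z|^4}.$$

Put $\beta(z)=E_0\ell^z$ and $\omega_z(a)=g(a)^z\beta(z)^{|a|-1}$. The two sides of a bridge are independent, so a root pair has

$$G(a,b)=\frac1{2\pi}\int\omega_z(a)\,\overline{\omega_z(b)}\,\frac{d\xi}{|z|^4}.$$

A *block* is a possibly empty run of zeros followed by one nonzero letter. The sum of $g(v)^z\beta(z)^{|v|}$ over blocks $v$ converges absolutely and equals

$$\alpha(z)=\frac{s\,g_1^{i\xi}\,\beta(z)}{1-g_0^z\beta(z)},\qquad\text{with } |\alpha(z)|\le\alpha(1/2).$$

After their first letters, $a$ consists of $j-1$ blocks and $b$ consists of $k$ blocks. Therefore

$$S_{jk}=\frac1{2\pi}\int s\,g_1^{i\xi}\,\alpha(z)^{j-1}\ \overline{g_0^z\,\alpha(z)^k}\ \frac{d\xi}{|z|^4}. \tag{15}$$

For fixed $\xi$, Taylor expansion at $\ell=1$ and the identity $z(1-z)=|z|^2$ give

$$1-\beta(z)\sim|z|^2\chi^2/2\sim(1+4\xi^2)B.$$

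Also $1-g_0^z=o(B)$. It follows that

$$\frac{\alpha(z)}{r\,g_1^{i\xi}}\to\frac1{1+4\xi^2}.$$

The left side is bounded uniformly in $\xi$, because $\alpha(1/2)\sim r$. Since $s/(Dr)\to1/4$, dominated convergence in (15) yields

$$\frac{S_{jk}}{Dr^{j+k}}=\frac2\pi\int\frac{g_1^{\,i(j-k)\xi}}{(1+4\xi^2)^{j+k+1}}\,d\xi+o(1).$$

If $j\ne k$, this tends to zero by the Riemann–Lebesgue lemma, since $|\log g_1|\to\infty$. If $j=k$, the main term is $\pi^{-1}\int(1+x^2)^{-2j-1}dx=c_j$. ∎

**Lemma 2.** *If $r_\infty<1$, then $S/D=\Gamma(r)+o(r^2)$.*

Proof. Eventually $\alpha(1/2)\le r_1$ for some fixed $r_1<1$. The bound $G(a,b)\le2\omega(a)\omega(b)$ gives

$$S_{jk}/D\le2s\,\alpha(1/2)^{j+k-1}/D\le Cr^2r_1^{\,j+k-2}.$$

So Lemma 1 and dominated convergence give $\sum_{j,k}S_{jk}/D=\sum_jc_jr^{2j}+o(r^2)$.

In the remaining pairs of $S$, both first letters are nonzero. They contribute at most $2s^2/((1-r_1)^2D)=O(r^2B)=o(r^2)$ to $S/D$. Finally, $\sum_{j\ge1}c_jr^{2j}$ is the even part of the binomial series for $(1-r)^{-1/2}$ without its constant term, which is $\Gamma(r)$. ∎

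**Lemma 3.** *Fix $j_0\ge1$ and $M\ge1$, and put $R=\lceil M/B\rceil$. Let $\mathcal P$ consist of the pairs counted in $S_{11},\dots,S_{j_0j_0}$ whose members both have depth at most $R$. Then*

$$\frac1D\sum_{\mathcal P}G(a,b)\ge\sum_{j\le j_0}c_jr^{2j}-r^2\bigl(o(1)+C_{j_0}e^{-M/2}\bigr),\qquad \sum_{\mathcal P}\bigl(g(a)+g(b)\bigr)\le C_{j_0,M}\,r^2D .$$

Proof. A pair omitted because of its depth has $|a|+|b|-2\ge M/B$. For such a pair,

$$G(a,b)\le2e^{-M/2}\sqrt{g(a)g(b)}\;e^{-B(|a|+|b|-2)/2}.$$

Sum by blocks as before. The block sum is now $se^{-B/2}/(1-\sqrt{g_0}\,e^{-B/2})\sim2r$. The omitted part of $S_{jj}/D$ is therefore eventually at most $Ce^{-M/2}(3r)^{2j}$. Lemma 1 gives the first claim.

For each $j$, there are at most $Q^{2j}R^{2j-1}$ retained pairs, and each member has prior probability at most $\epsilon^j$. Since $\epsilon\le Cr^2B^2$, the second claim follows. ∎
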